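# Equivariant Minimax Estimators of a Variance Covariance Matrix under Linear Lie Groups with Finitely Many Components

Claude

*Autonomous unpublished manuscript*

**Summary**

We consider the normal MANOVA model under Stein's loss, with any $n\ge p$ error degrees of freedom and any number $k\ge0$ of unknown mean vectors. Let $H$ be a Lie subgroup of $GL(p,\mathbb R)$ with finitely many components, not necessarily amenable or reductive. We show that an $H$-equivariant minimax estimator of the covariance matrix exists if and only if some value of the data has a discrete stabilizer in $H$. For every such $H$, a finite recursion gives the exact minimax risk among equivariant estimators. It always equals the risk of a block version of the James–Stein estimator. In particular, a minimax estimator equivariant under all of $GL(p)$ exists exactly when $k\ge p-1$.

*Key words and phrases:* Equivariance, Hunt–Stein theorem, MANOVA, minimax estimation, nonamenable group, Stein's loss, Wishart matrix.

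*AMS subject classifications:* primary 62C20; secondary 62H12, 22E46.

## 1 Introduction

In the canonical MANOVA model we observe independent matrices

$$X:\ p\times k\sim \mathrm N(M,\Sigma\otimes I_k),\qquad S\sim \mathrm W_p(n,\Sigma),\qquad n\ge p,\ k\ge0, \tag{1}$$

with $M$ and $\Sigma$ unknown. An estimator $\delta$ of $\Sigma$ is judged by its risk $R$ under Stein's loss

$$L(\delta,\Sigma)=\operatorname{tr}\Sigma^{-1}\delta-\log|\Sigma^{-1}\delta|-p. \tag{2}$$

For a subgroup $H$ of $GL(p)=GL(p,\mathbb R)$, we call $\delta$ *$H$-equivariant* if $\delta(hSh',hX)=h\delta(S,X)h'$ for all $h\in H$. Requiring invariance under translations of $X$ as well amounts to taking $k=0$.

Put $d_i=n+p+1-2i$ and write $S=TT'$ with $T$ lower triangular. James and Stein [10] proved that $\delta^{JS}=T\operatorname{diag}(1/d_i)T'$ is minimax, with constant risk $R_0$, and that $S/n$ is not minimax when $p\ge2$. Dey and Srinivasan [5] and Takemura [21] gave orthogonally equivariant minimax estimators. The triangular and orthogonal groups are amenable, so both fall under the Hunt–Stein theorem (Kiefer [12], Bondar and Milnes [3]).

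A second line of work, including Sinha and Ghosh [20] and Perron [19], keeps equivariance under $GL(p)$ and improves on $S/n$ by means of $X$. Hara [8] pointed out that the minimaxity of such estimators had not been established. He constructed minimax estimators that use $X$, but they are not $GL(p)$-equivariant. Kubokawa and Srivastava [15] obtained $GL(p)$-equivariant minimax estimators for $k\ge p$ by using $XX'$ as a reference matrix, as Loh [16] had used a second Wishart matrix.

We determine which symmetries a minimax estimator can have and how much the others cost. Let

$$\Delta_{n,k}(H)=\inf_{\delta\ H\text{-equivariant}}\ \sup_{M,\Sigma}R(\delta;M,\Sigma)-R_0 .$$

For a sequence $\mathbf a=(a_1,\dots,a_s)$ of positive integers with sum $p$, put $\nu_l=n+\sum_{i>l}a_i-\sum_{i<l}a_i$ and

$$\Gamma_n(\mathbf a)=\sum_l\gamma(\nu_l,a_l),\qquad \gamma(\nu,a)=\sum_{i=1}^a\log\frac{\nu}{\nu+a+1-2i}. \tag{3}$$

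Here $\gamma(\nu,a)$ is zero for $a\le1$ and positive otherwise. Let $H$ be a Lie subgroup with finitely many components and Lie algebra $\mathfrak h$. We prove that $\Delta_{n,k}(H)=\Gamma_n(\mathbf a)$ for some $\mathbf a$, and that it vanishes exactly under the following condition.

**(F)** *For some $S>0$ and $X$, the only $Y\in\mathfrak h$ with $YS+SY'=0$ and $YX=0$ is $Y=0$.*

The form of the answer was suggested by the work of Benoist and Kobayashi [1, 2] on tempered homogeneous spaces. From them we take the role of generic stabilizers, the growth functions $\tau$ of Section 4, and the idea of induction through block triangular groups. We do not use their theorems.

Section 2 compares the risks attached to different groups. Section 3 splits a reducible group into groups acting in lower dimensions. Section 4 constructs estimators for irreducible groups. Section 5 proves the main theorem, and Section 6 gives examples.

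## 2 Comparison of Groups

In Sections 2–4 only $S$ is observed. Let $\mathcal P$ be the cone of positive definite matrices with the invariant metric $\operatorname{tr}(S^{-1}dS)^2$. We shall use

$$R(\delta,\Sigma)-R_0=\mathrm E\big[\operatorname{tr}\Sigma^{-1}\delta-p-\log|S^{-1}\delta|\big]-\sum_i\log d_i. \tag{4}$$

Let $\mathcal K$ be the set of Markov kernels from $\mathcal P$ to its one-point compactification, modulo null sets, with the usual weak topology. It is compact, convex and metrizable, and $GL(p)$ acts on it affinely and continuously. If the added point has infinite loss, the risk is lower semicontinuous on $\mathcal K$. Define $\Delta_n(H)$ as the minimum of $\sup_\Sigma R-R_0$ over the kernels fixed by $H$. For a Lie algebra $\mathfrak h$, $\Delta_n(\mathfrak h)$ refers to the group generated by $\exp\mathfrak h$.

A kernel $\eta$ of finite risk gives an estimator $\delta_\eta$ as follows. Average the mean of $\eta$ over the ball of radius $1/m$ about $S$, and let $m\to\infty$. Where there is no limit in $\mathcal P$, put $\delta_\eta(S)=S$. By the Lebesgue differentiation theorem and convexity, $\delta_\eta$ has no larger risk than $\eta$. It is Borel in $(\eta,S)$, and $\delta_{g\eta}(gSg')=g\delta_\eta(S)g'$ everywhere. So $\Delta_n(H)$ is attained by an exactly equivariant estimator.

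**Lemma 2.1**

(i) *$\Delta_n$ is invariant under conjugation and nondecreasing under inclusion.*

(ii) *If $N$ is normal in $H$ and $H/N$ is abelian or compact, then $\Delta_n(H)=\Delta_n(N)$.*

(iii) *If conjugates of $\mathfrak h$ converge as subspaces to $\mathfrak h_\infty$, then $\Delta_n(\mathfrak h_\infty)\le\Delta_n(\mathfrak h)$.*

(Proof) Part (i) is immediate. For (ii), $H/N$ acts on the compact convex set of optimal $N$-fixed kernels. It has a fixed point, by the Markov–Kakutani theorem or by averaging. For (iii), take a convergent subsequence of optimal kernels for the conjugates. By continuity of the action, its limit is fixed by $\exp\mathfrak h_\infty$. □

Let $P_{\mathbf a}$ be the block lower triangular group with block sizes $\mathbf a$, and $\mathfrak p_{\mathbf a}$ its Lie algebra. Its equivariant estimators are $T\operatorname{diag}(c_lI_{a_l})T'$. Since $\mathrm E\,T'\Sigma^{-1}T=\operatorname{diag}(d_i)$ and $\nu_l$ is the mean of $d_i$ over block $l$, the best choice is $c_l=1/\nu_l$. Hence $\Delta_n(P_{\mathbf a})=\Gamma_n(\mathbf a)$.

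Write $\mathfrak h\succeq\tilde{\mathfrak h}$ if $\tilde{\mathfrak h}$ is reached from $\mathfrak h$ by finitely many steps of three kinds:

- passing to a subalgebra;
- passing to a limit of conjugates;
- passing to an algebra that contains the present one as an ideal with abelian quotient.

By Lemma 2.1 this implies $\Delta_n(\mathfrak h)\ge\Delta_n(\tilde{\mathfrak h})$. We say that $H$ has *type $\mathbf a$ at $n$* if

$$\mathfrak h\succeq\mathfrak p_{\mathbf a}\quad\text{and}\quad\Delta_n(H)\le\Gamma_n(\mathbf a).$$

In that case $\Delta_n(H)=\Gamma_n(\mathbf a)$. Since $\mathfrak h\succeq0\succeq\mathfrak p_{(1,\dots,1)}$, every Lie subgroup with $\Delta_n(H)=0$ has type $(1,\dots,1)$.

**Lemma 2.2** *If every $S$ has an infinite stabilizer in $H$, then $\Delta_n(H)>0$.*

(Proof) For equivariant $\delta$, the matrix $S^{-1/2}\delta(S)S^{-1/2}$ commutes with infinitely many orthogonal matrices. So $S^{-1}\delta$ has a repeated eigenvalue.

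Suppose $\Delta_n(H)=0$. The minimax kernels whose values have this repeated eigenvalue property then form a nonempty compact convex set invariant under $GL(p)$. The solvable group $P_{(1,\dots,1)}$ fixes some $\eta$ in this set. Uniqueness of the best triangular equivariant estimator gives $\delta_\eta=\delta^{JS}$, and strict convexity of the loss forces $\eta$ to be nonrandomized. But $S^{-1}\delta^{JS}$ has distinct eigenvalues. □

We use without comment that semialgebraic matrix groups are closed and have finitely many components. Their identity components, stabilizers and semialgebraic images are again semialgebraic.

**Lemma 2.3** *Let a semialgebraic group $H$ act semialgebraically on a set $\mathcal Z$, with stabilizers $H_z$. Let $\sigma:H\to GL(p)$ be a semialgebraic homomorphism. Then $z\mapsto\Delta_n(\sigma H_z)$ is Borel. There is a Borel function $\delta(S,z)$, equivariant under the joint action, such that $\delta(\cdot,z)$ has maximum risk $R_0+\Delta_n(\sigma H_z)$ for each $z$.*

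(Proof) Take countable bases of semialgebraic open sets $U\subset H$ and of open sets $O\subset\mathcal K$. The pairs $(z,\eta)$ with $\eta$ not fixed by $\sigma H_z$ form the union of the sets $\{z:H_z\cap U\ne\emptyset\}\times O$, taken over those $U,O$ with $\sigma(U)O\cap O=\emptyset$. So the complementary set is Borel and has compact sections.

A Borel set with compact sections has a Borel projection and a Borel selector [11, Theorem 18.18]. Applied to sublevel sets of the maximum risk, this shows that $\Delta_n(\sigma H_z)$ is Borel. Applied to the set of minimizers, it gives a Borel choice $\eta_z$ of optimal kernels.

Semialgebraic choice [6, Chapter 6] gives $z=h(z)z_0(z)$, with $h$ and $z_0$ semialgebraic and $z_0$ constant on orbits. Take $\delta(\cdot,z)=\delta_\eta$ with $\eta=\sigma(h(z))\eta_{z_0(z)}$. □

## 3 Reducible Groups

Let $H\subset P_{(p_1,p_2)}$ be semialgebraic. Write

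$$S=U_B\operatorname{diag}(D_1,D_2)U_B',\qquad U_B=\begin{pmatrix}I&0\\B&I\end{pmatrix}.$$

An element $h$ sends $D_i$ to $h_{ii}D_ih_{ii}'$ and $B$ to $(h_{21}+h_{22}B)h_{11}^{-1}$. With $H_B$ the stabilizer of $B$, put

$$H_1(B)=\{h_{11}:h\in H_B,\ h_{22}=I\},\qquad H_2(B)=\{h_{22}:h\in H_B,\ h_{11}=I\}.$$

**Lemma 3.1**

$$\Delta_n(H)\le\operatorname*{ess\,sup}_B\big\{\Delta_{n+p_2}(H_1(B))+\Delta_{n-p_1}(H_2(B))\big\}. \tag{5}$$

(Proof) We have $dS=|D_1|^{p_2}dD_1\,dD_2\,dB$. Let $\Omega_1,\Omega_2$ be the diagonal blocks of $U_B'\Sigma^{-1}U_B$. Given $B$, the matrices $D_1,D_2$ are therefore independent, with

$$D_1\sim\mathrm W_{p_1}(n+p_2,\Omega_1^{-1}),\qquad D_2\sim\mathrm W_{p_2}(n-p_1,\Omega_2^{-1}).$$

The constants $d_i$ of these two problems are the first $p_1$ and the last $p_2$ of the original ones. For $\delta=U_B\operatorname{diag}(\delta_1,\delta_2)U_B'$, formula (4) is thus the expectation of the sum of the corresponding expressions for the two blocks.

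Choose $\delta_1$ by Lemma 2.3 with $z=(B,D_2)$, and $\delta_2$ with $z=(B,D_1)$. Then $\delta$ is $H$-equivariant. For $z=(B,D_2)$, the group $\{h_{22}:h\in H_z\}$ is closed and preserves $D_2$, so it is compact. Hence $\{h_{11}:h\in H_z\}$ contains $H_1(B)$ as a normal subgroup with compact quotient, and Lemma 2.1(ii) applies. The same holds for the second block. Conditioning each summand on its own $z$ gives (5). □

Let $\mathfrak n$ be the space of matrices supported on the $(2,1)$ block.

**Lemma 3.2** *For almost every $B$, $\ \mathfrak h\succeq\mathfrak h_1(B)\oplus\mathfrak h_2(B)\oplus\mathfrak n$.*

(Proof) The linear map $Y\mapsto Y_{21}+Y_{22}B-BY_{11}$ on $\mathfrak h$ has maximal rank for almost every $B$. Fix such a $B$, and conjugate by $U_B$ so that $B=0$. Put $\mathfrak s=\{Y\in\mathfrak h:Y_{21}=0\}$ and $\mathfrak n_0=\{Y_{21}:Y\in\mathfrak h\}$. The conjugates of $\mathfrak h$ by $\operatorname{diag}(I,tI)$ tend to $\mathfrak s\oplus\mathfrak n_0$ as $t\to\infty$.

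Let $Y\in\mathfrak s$ and $C\in\mathfrak n$. The rank is locally constant, so there are $Y^\varepsilon\in\mathfrak h$ tending to $Y$ with

$$Y^\varepsilon_{21}+\varepsilon(Y^\varepsilon_{22}C-CY^\varepsilon_{11})=0.$$

Dividing by $\varepsilon$ and passing to the limit gives $Y_{22}C-CY_{11}\in\mathfrak n_0$. Thus $\mathfrak s\oplus\mathfrak n_0$ is an ideal of $\mathfrak s\oplus\mathfrak n$ with abelian quotient. Finally, $\mathfrak s$ contains $\mathfrak h_1(B)\oplus\mathfrak h_2(B)$. □

## 4 Minimax Estimators for Irreducible Groups

### 4.1 A risk inequality

A *field* is a bounded measurable function $V$ from $GL(p)$ to the symmetric matrices with $V(gO)=O'V(g)O$ for orthogonal $O$. It represents the vector field $S=gg'\mapsto gV(g)g'$ on $\mathcal P$, which is an estimator when $V>0$. It is $H$-equivariant when $V(hg)=V(g)$ for $h\in H$.

For symmetric $E$, let $\partial_E$ be the derivative along $t\mapsto ge^{tE/2}$ at $t=0$. This curve is a parallel frame along a geodesic. So the Riemannian divergence is $\operatorname{div}V=\sum_E\operatorname{tr}(E\,\partial_EV)$, summed over an orthonormal basis of symmetric matrices. Put

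$$\mathcal DV=n\operatorname{tr}V+2\operatorname{div}V.$$

Divergence inequalities are meant in the sense of distributions. Suppose $V$ is smooth off a closed semialgebraic set of codimension at least two. It then suffices to check such an inequality off that set, since the set can be cut out locally by functions whose gradients tend to zero in $L^1$.

The Wishart density with respect to the Riemannian volume is $f\propto|S|^{n/2}e^{-\operatorname{tr}\Sigma^{-1}S/2}$, and $2\partial_Vf=f\,(n\operatorname{tr}V-\operatorname{tr}\Sigma^{-1}gVg')$. Test against $f$ multiplied by cutoff functions of bounded gradient that increase to one. This gives a one-sided Stein–Haff identity: for bounded $\phi$,

$$\mathcal DV\le\phi\quad\Longrightarrow\quad\mathrm E\operatorname{tr}\Sigma^{-1}gVg'\le\mathrm E\,\phi. \tag{6}$$

Call $V$ a *$j$-field* if

$$0\le V\le I,\qquad\operatorname{tr}V=j,\qquad2\operatorname{div}V\ge j(p-j).$$

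Let $e_1\le\dots\le e_p$, and suppose a $j$-field $V_j$ is given whenever $e_j<e_{j+1}$. Put

$$V[e]=e_1I+\sum_j(e_{j+1}-e_j)(I-V_j).$$

Since $\sum_{i>j}d_i=(p-j)(n-j)$, we have

$$\mathcal DV[e]\le\sum_ie_id_i. \tag{7}$$

The sum of the $m$ smallest eigenvalues of $V[e]$ is at least $e_1+\dots+e_m$, with equality for $m=p$. Majorization therefore gives $|V[e]|\ge\prod e_i$ when $e_1>0$. Taking $e_i=1/d_i$ in (4), (6) and (7), we obtain the following.

**Lemma 4.1** *If there is an $H$-equivariant $j$-field for every $1\le j\le p-1$, then $\Delta_n(H)=0$ for all $n\ge p$.*

Three examples come from eigenvectors. Let $J^2=-I$, let $\Theta$ be nonsingular and skew symmetric, and consider

- (a) $Z=g'g$;
- (b) $Z=A'A$ with $A=g^{-1}Jg$;
- (c) $Z=A'A$ with $A=g'\Theta g$.

Then $\partial_EZ=(EZ+ZE)/2+\epsilon A'EA$, with $\epsilon=0,-1,1$ respectively. Work in an eigenbasis of $Z$, with eigenvalues $z_1\ge\dots\ge z_p$. In (b), $A$ interchanges the eigenspaces of $z_i$ and $z_{p+1-i}=1/z_i$. In (c), the eigenvalues occur in pairs and $A$ preserves each eigenspace.

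Apart from these pairs, eigenvalues coincide only in codimension at least two, by the usual dimension counts for the spectral, Takagi and skew normal forms. To see this in (b), take $J$ orthogonal and split $S=S_++S_-$ into parts commuting and anticommuting with $J$. The eigenvalues are $\{(1+\sigma_i)/(1-\sigma_i)\}^{\pm1}$, where the $\sigma_i$ are the singular values of the complex symmetric matrix represented by $S_+^{-1/2}S_-S_+^{-1/2}$.

Let $V_j$ project on the first $j$ eigenvectors, with $j$ even in (c). First order perturbation gives

$$2\operatorname{div}V_j=\sum_{i\le j<l}\frac{z_i+z_l+2\epsilon A_{il}A_{li}}{z_i-z_l}\ge j(p-j),$$

because $A_{il}A_{li}$ is $0$ or $-1$ in (b), and $0$ in (c). So $V_j$ is a $j$-field. Case (a) gives the estimator of [5].

For later use, put $\beta=\sum_i(p+1-2i)\log z_i$ in (a), and let $\beta$ be half of this sum in (b). In both cases, in the eigenbasis,

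$$\partial_E\beta=\sum_i(d_i-n)E_{ii}. \tag{8}$$

### 4.2 Two constructions of equivariant fields

For an irreducible algebraic cone $C\subset\mathbb C^p$, the dual cone $C^\vee$ is the closure of the set of linear forms that vanish on the tangent space at some smooth point. The function $\Phi$ below is a logarithmic Mahler measure. When $j=p-\dim C$ it is essentially the Chow norm of Zhang [22].

**Lemma 4.2** *Suppose $H$ preserves an irreducible algebraic cone $C$ with $0<\dim C<p$. Then there is an $H$-equivariant $j$-field whenever $p-\dim C\le j\le\dim C^\vee$.*

(Proof) Consider the complex $j$-planes $U$ that contain a smooth point $z\neq0$ of $C$ such that some $\xi\ne0$ annihilates $U+T_zC$. For $j$ in the stated range, their closure is an irreducible hypersurface of the Grassmannian ([7, Chapters 3–4], [14]). At a general point its conormal is the rank one tensor $z\otimes\xi$, because $z$ moves within $T_zC$.

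Let $F$ be its equation, of degree $d$ in the Plücker coordinates. Each $h\in H$ multiplies $F$ by a constant. With $W$ a standard complex Gaussian $p\times j$ matrix, define

$$\Phi(gg^*)=\frac1d\,\mathrm E\log|F(gW)|^2,\qquad g\in GL(p,\mathbb C).$$

This is a smooth function on the positive Hermitian matrices, and each $h\in H$ changes it by an additive constant. Let $V$ be the gradient of its restriction to $\mathcal P$. Then $V$ is equivariant, and $\operatorname{tr}V=j$ by homogeneity.

For a real unit vector $u$, replace $g$ by $g\{I+(t-1)uu'\}$ with $t\in\mathbb C$. The resulting function of $t$ is subharmonic and radial, hence convex and nondecreasing in $\log|t|^2$. The Plücker coordinates are affine in $t$, so its slope is at most one. Thus $0\le u'Vu\le1$.

The Laplacian on Hermitian matrices is the sum of the second derivatives along $ge^{tE}g^*$ over an orthonormal Hermitian basis. At real points write it as $\mathcal L_1+\mathcal L_2$, the contributions of real symmetric and of imaginary skew $E$. Then $\operatorname{div}V=\mathcal L_1\Phi$. We claim that

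$$(\mathcal L_1+\mathcal L_2)\Phi=j(p-j),\qquad(\mathcal L_1-\mathcal L_2)\Phi\ge0. \tag{9}$$

Adding these proves the lemma.

To prove the equality, let $U$ be a uniformly distributed unitary $j$-frame. The span of $gW$ has density $q_S(U)=|S|^{-j}|U^*S^{-1}U|^{-p}$, where $S=gg^*$. Hence

$$\Phi(S)=\frac1d\,\mathrm E\big[q_S(U)\log|F(U)|^2\big]+\mathrm E\log|U^*SU|+\text{const}.$$

The function $\log|U^*S^{\pm1}U|$ has gradient $\pm P$, with $P$ a projection of rank $j$, and Laplacian $\sum_E\operatorname{tr}PE(I-P)E=j(p-j)$. So the Laplacian of $q_S$ is

$$q_S\{\operatorname{tr}(pP-jI)^2-pj(p-j)\}=0,$$

and the equality follows.

To prove the inequality, let $\partial^{\mathbb C}_A$ be the holomorphic derivative along $ge^{tA}$. As an operator in $g$, $\mathcal L_1-\mathcal L_2$ is the sum of $\partial^{\mathbb C}_A\bar\partial^{\mathbb C}_A$ over a real symmetric orthonormal basis, minus the same sum over a real skew one.

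Fix $W$. By the Poincaré–Lelong formula, the complex Hessian of $\log|F(gW)|^2$ is a positive measure on the zero set, multiplied by the squared modulus of the conormal. Almost everywhere on that set the conormal has the form $A\mapsto\xi'Az$, and

$$\sum_{A\text{ symmetric}}|\xi'Az|^2-\sum_{A\text{ skew}}|\xi'Az|^2=|\xi'\bar z|^2\ge0.$$

Averaging over $W$ completes the proof of (9). □

Now let $H$ be connected and semisimple, with Iwasawa decomposition $KAN$. Let $\mathfrak a$ be the Lie algebra of $A$. Choose a basis $v_1,\dots,v_p$ of $\mathfrak a$-weight vectors, with weights $w_i$, such that $AN$ preserves the span of each initial segment.

**Lemma 4.3** *Suppose that for every nonzero $Y\in\mathfrak a$, some $w_i(Y)$ with $i>j$ is positive. Then there is an $H$-equivariant $(p-j)$-field.*

(Proof) The weights $w_i$, $i>j$, generate $\mathfrak a^*$ as a convex cone. So the sum $2\rho$ of the positive restricted roots, counted with multiplicity, equals $\sum_{i>j}t_iw_i$ for some $t_i\ge0$.

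Apply Gram–Schmidt to $g^{-1}hv_1,\dots,g^{-1}hv_p$, obtaining unit vectors $o_i$ and lengths $\ell_i$. Put

$$f_h=\prod_{i>j}\ell_i^{-t_i},\qquad Q_h=\sum_{i>j}o_io_i',\qquad T_h=\sum_{i>j}t_io_io_i'.$$

Right multiplication of $h$ by an element of $e^YN$ fixes $Q_h$ and multiplies $f_h$ by $e^{-2\rho(Y)}$. For functions transforming in this way, integration over $K$ is invariant under left translation by $H$ [9, Chapter I, §5]. Hence $V=\int_Kf_hQ_h\,dh\big/\int_Kf_h\,dh$ is equivariant.

We have $2\partial_EQ_h=Q_hE(I-Q_h)+(I-Q_h)EQ_h$, so $2\operatorname{div}Q_h=j(p-j)$. Also $2\partial_E\log f_h=\operatorname{tr}T_hE$. With $\bar T$ the corresponding average of $T_h$,

$$2\operatorname{div}V=j(p-j)+\operatorname{tr}\bar T-\operatorname{tr}\bar TV\ge j(p-j).\qquad\square$$

By Mostow [17] we may assume, after conjugation, that a connected semisimple $H$ is closed under transposition. If $V$ is then an equivariant $j$-field, $I-V(g'^{-1})$ is an equivariant $(p-j)$-field. We call this *duality*.

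### 4.3 Weighted averages

When only some of the fields are available, we average estimators over the group. Takemura [21] averages over $O(p)$ with constant weights. A noncompact group needs weights that depend on the data, as in a Poincaré series [18]. The next lemma shows that the gain from convexity pays for this dependence.

**Lemma 4.4** *Let $Z,\beta$ be as in (a) or (b). Let $H=N_1N_2$, where $N_1$ is closed and $N_2$ commutes with $N_1$ and preserves $Z$. Suppose there are $H$-equivariant $j$-fields for $p-m\le j\le p-1$, where $0\le m<p$. If*

$$q\ge\max\Big(4,\frac{2p-1}{2m+1}\Big),\qquad\int_{N_1}e^{-\beta(h^{-1})/(2q)}\,dh<\infty \tag{10}$$

*for left Haar measure $dh$, then $\Delta_n(H)=0$ for all $n\ge p$.*

(Proof) Put $d_*=d_{p-m}$, so that $d_1/d_*\le q$. Define

$$\mu(t)=\max(t,d_*)^{-2},\qquad u(d)=\int_d^\infty\mu(t)\,dt,\qquad u_i=u(d_i),\qquad e_i=\frac1{d_i}-u_i.$$

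Both sequences are nondecreasing, and $e_i=0$ for $i\le p-m$. So the given fields define $V[e]$.

For $h\in N_1$, let $o_{h,i}$ be the ordered unit eigenvectors of $Z(h^{-1}g)$. Put

$$U_h=\sum_iu_io_{h,i}o_{h,i}',\qquad G_h=\sum_id_io_{h,i}o_{h,i}',\qquad\pi_h\propto e^{-\beta(h^{-1}g)/(2q)},$$

with $\int\pi_h\,dh=1$. By (8), $\beta$ is Lipschitz on $\mathcal P$. So the normalizing integral converges for every $g$, and the functions $\log\pi_h$ are uniformly Lipschitz. Let bars denote averages under $\pi$. The proposed estimator is the equivariant field $\delta=\bar U+V[e]$.

By (8), $2\partial_E\log\pi_h=-\operatorname{tr}(G_h-\bar G)E/q$ almost everywhere. Apply (7) to $V[e]$ and to each $U_h$, use the product rule, and integrate in $h$. This gives

$$\mathcal D\delta\le p+\frac1q\Big(\operatorname{tr}\bar G\bar U-\sum_id_iu_i\Big).$$

By (4) and (6), it is enough to prove that

$$\log|\delta|+\sum_i\log d_i\ge\frac1q\Big(\operatorname{tr}\bar G\bar U-\sum_id_iu_i\Big). \tag{11}$$

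Let $\bar u_1\le\dots\le\bar u_p$ be the eigenvalues of $\bar U$, with unit eigenvectors $v_i$. The matrix $b_{il}=\int\pi_h(v_i'o_{h,l})^2dh$ is doubly stochastic, and $\bar u_i=\sum_lb_{il}u_l$. Let $D$ be the inverse function of $u$, and $\Psi$ a primitive of $D$. Then

$$\operatorname{tr}\bar G\bar U-\sum_id_iu_i=\sum_{i,l}b_{il}\{D(\bar u_i)-D(u_l)\}(u_l-\bar u_i). \tag{12}$$

Majorization gives $|\delta|\ge\prod(\bar u_i+e_i)$. The function $1/D(v)-v$ is nondecreasing and equals $e_i$ at $u_i$. So $\log(v+e_i)-\Psi(v)$ is smallest at $v=u_i$. The left side of (11) is therefore at least

$$\sum_i\{\Psi(\bar u_i)-\Psi(u_i)\}=\sum_{i,l}b_{il}\int_{\bar u_i}^{u_l}\{D(\bar u_i)-D(v)\}\,dv. \tag{13}$$

Compare (12) and (13) term by term, using $D(v)$ as the variable. It suffices to show that on any interval $[x,y]\subset(0,qd_*]$, the mean under the weight $\mu$ is at distance at least $(y-x)/q$ from both ends.

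For the right end this holds because $\mu$ is nonincreasing. For the left end it is clear if $y\le d_*$. Otherwise rescale so that $\max(x,d_*)=1$, and write $x=1-t$ and $A=1-1/y$, where $0\le t<1$ and $1<y\le q$. Direct integration gives

$$\int_x^y\Big(v-x-\frac{y-x}q\Big)\mu(v)\,dv=\Big(\frac12-\frac1q\Big)t^2+\Big(1-\frac{1+y}q\Big)At+\Big(\psi(y)-\frac yq\Big)A^2,$$

where

$$\psi(y)=\frac{\log y-A}{A^2}=\int_0^1\frac{vy\,dv}{y(1-v)+v}.$$

The function $\psi$ is increasing and concave, with $\psi(1)=1/2$ and $\psi(4)>9/8$. Hence $\psi(y)\ge\min(1,y/4)+1/8\ge y/q+1/8$. The integral is thus at least $t^2/4-At/4+A^2/8$, which is nonnegative. □

Suppose $H$ is connected, semisimple and closed under transposition. For $Y\in\mathfrak a$, let $\tau_{\mathfrak h}(Y)$ and $\tau_{\mathfrak g}(Y)$ be the sums of the positive eigenvalues of $\operatorname{ad}Y$ on $\mathfrak h$ and on $\mathfrak{gl}_p$. In the Cartan decomposition $h\in Ke^YK$, the Haar density is at most a constant times $e^{\tau_{\mathfrak h}(Y)}$ [9, Chapter I, §5]. In case (a), $\beta(h^{-1})=2\tau_{\mathfrak g}(Y)$. So the integral in (10), with $N_1=H$, converges if

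$$\tau_{\mathfrak g}(Y)>q\,\tau_{\mathfrak h}(Y)\qquad\text{for all }Y\ne0. \tag{14}$$

### 4.4 All irreducible groups

**Theorem 4.1** *Let $H$ be a connected Lie subgroup acting irreducibly on $\mathbb R^p$, $p\ge2$, and let $n\ge p$. If $[\mathfrak h,\mathfrak h]=\mathfrak{sl}_p$, then $H$ has type $(p)$. If $[\mathfrak h,\mathfrak h]$ is the full symplectic algebra, then $H$ has type $(2,\dots,2)$. In every other case $\Delta_n(H)=0$.*

(Proof) *Step 1: classical cases.* If $H$ is not absolutely irreducible, it commutes with a complex structure $J$. Then (b) and Lemma 4.1 apply. Otherwise $\mathfrak h$ is semisimple up to scalars. By Lemma 2.1 we may assume that it is semisimple.

For $\mathfrak{sl}_p$, add the scalars and use $S/n$.

For the symplectic algebra, use (c) and $V[e]$ with $e_{2l-1}=e_{2l}=1/\nu_l$. This gives $\Delta_n(H)\le\Gamma_n(2,\dots,2)$. Take $\Theta$ block diagonal with $2\times2$ blocks. The conjugates of $\mathfrak h$ by $\operatorname{diag}(I_2,tI_2,t^2I_2,\dots)$ tend to the block lower triangular algebra with diagonal blocks $\mathfrak{sl}_2$. So $\mathfrak h\succeq\mathfrak p_{(2,\dots,2)}$.

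If $H$ preserves a nondegenerate quadratic form, its null cone and the dual cone both have dimension $p-1$. Lemmas 4.2 and 4.1 apply. We exclude all these cases from now on.

Say that $H$ *reaches* $m$ if it has equivariant $(p-j)$-fields for $1\le j\le m$. If $H$ reaches some $m\ge p/2$, duality and Lemma 4.1 give $\Delta_n(H)=0$.

*Step 2: $\mathfrak h_{\mathbb C}$ is simple.* Let $\lambda$ be the highest weight and $C$ the cone over the closed orbit in $\mathbb P^{p-1}(\mathbb C)$. We first show that $H$ reaches $\dim C$.

By Knop and Menzel [13], $C^\vee$ is a hypersurface except in the following cases and their duals:

- the standard representations of $\mathfrak{sl}_p$ and $\mathfrak{sp}_p$;
- $\Lambda^2\mathbb C^N$ with $N\ge5$ odd, where $C^\vee$ has codimension 3;
- the 16-dimensional spin representations of $\mathfrak{so}_9$ and $\mathfrak{so}_{10}$, where it has codimension 5.

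The standard representations and the orthogonal $\mathfrak{so}_9$ case were treated in Step 1. So Lemma 4.2 leaves only $j\le2$ for $\Lambda^2$ and $j\le4$ for $\mathfrak{so}_{10}$. For these we use Lemma 4.3.

For $\Lambda^2$ the real form is $\mathfrak{sl}_N(\mathbb R)$. Let $y_1\ge\dots\ge y_N$ have sum zero and not all vanish. Then $y_1+y_2$ and $y_1+y_3$ are positive, and so is one of $y_1+y_4$ and $y_2+y_3$. Removing two weights therefore leaves a positive one.

For $\mathfrak{so}_{10}$ the real form is $\mathfrak{so}(9,1)$ or $\mathfrak{so}(5,5)$. The first has two opposite weights of multiplicity 8, so the condition holds. In the second, denote the weights $\frac12(\pm1,\dots,\pm1)$ by their signs, and begin the basis with

$$(+{+}+{+}+),\quad(+{+}+{-}-),\quad(+{+}-{+}-),\quad(+{-}+{+}-).$$

The eight weights with first sign $-$ generate a cone having $(-1,0,0,0,0)$ in its interior. The four remaining weights with first sign $+$, added to twice $(-{+}+{+}-)$, give $(1,0,0,0,0)$. So the remaining weights generate the whole space as a cone. Thus $H$ reaches $\dim C$ in all cases.

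Let $r$ be the rank of a long root vector acting on $\mathbb C^p$. Types $G_2,F_4,E_8$ have only orthogonal representations and are already excluded. In types $B$ and $C$, a short root vector is conjugate, within a subalgebra $\mathfrak{sp}_4$, to $e_{2\epsilon_1}+te_{2\epsilon_2}$ for every $t\neq0$. So its rank lies between $r$ and $2r$.

The images of the simple root vectors span a hyperplane of $\mathbb C^p$. Hence $p\le\ell r+1$, where $\ell$ counts long simple roots once and short ones twice. For $A_s,B_s,C_s,D_s,E_6,E_7$, we have $\ell=s,\ s+1,\ 2s-1,\ s,\ 6,\ 7$. The smallest flag varieties of these types have dimensions $s,\ 2s-1,\ 2s-1,\ 2s-2,\ 16,\ 27$. So $\ell\le\dim C-1$, and

$$p\le r\dim C. \tag{15}$$

If $r\le2$, then $\dim C\ge p/2$ and we are done.

Suppose $r=3$. Grade $\mathfrak h_{\mathbb C}=\bigoplus\mathfrak h^i$ and $\mathbb C^p=\bigoplus W^i$ by the coroot $\alpha^\vee$ of the highest root. Then $r$ is the sum of the highest weights of the components under the corresponding $\mathfrak{sl}_2$. Also $\mathfrak h^2=[\mathfrak h^1,\mathfrak h^1]$ unless $\mathfrak h_{\mathbb C}=\mathfrak{sl}_2$. Up to passing to the dual representation there are three possibilities.

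- If $\lambda(\alpha^\vee)=1$, then $W^1$ is a three-dimensional fundamental representation of $[\mathfrak h^0,\mathfrak h^0]$. The extended Dynkin diagrams leave only $\Lambda^2\mathbb C^5$.
- If $\lambda(\alpha^\vee)=2$, then $W^1$ and $W^2$ are lines and $\mathfrak h^1W^1\ne0$. So $\mathfrak h^1$ has a one-dimensional quotient as an $\mathfrak h^0$-module. This forces $\mathrm{Sym}^2\mathbb C^3$.
- If $\lambda(\alpha^\vee)=3$, then $W^2=0$ and $\mathfrak h^2W^1\neq0$. This forces $\mathrm{Sym}^3\mathbb C^2$.

The pairs $(p,\dim C)$ are $(10,7)$, $(6,3)$ and $(4,2)$, so again $\dim C\ge p/2$.

Suppose $r\ge4$. A root occurs as a weight of $\mathfrak{gl}_p$ with multiplicity at least the rank of its root vector, hence at least $r$. The highest weight of $\mathfrak{gl}_p$ is not a root, since its weight vector has rank one. It is positive on every nonzero dominant $Y$. So (14) holds with $q=r$. By (15), Lemma 4.4 applies with $m=\dim C$.

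*Step 3: $\mathfrak h_{\mathbb C}$ is not simple.* Then $\mathbb C^p=\mathbb C^a\otimes\mathbb C^b$ with $2\le a\le b$, and we may enlarge $\mathfrak h$ to a real form of $\mathfrak{sl}_a\oplus\mathfrak{sl}_b$. Indeed, if $\mathfrak h$ is simple over $\mathbb R$, complex conjugation interchanges two factors and $a=b$. Otherwise two complementary ideals generate commuting central simple real algebras whose tensor product is the full real matrix algebra. The real form is then $\mathfrak{sl}_a(\mathbb R)\oplus\mathfrak{sl}_b(\mathbb R)$ or $\mathfrak{sl}_{a/2}(\mathbb H)\oplus\mathfrak{sl}_{b/2}(\mathbb H)$. The case $a=b=2$ is orthogonal.

The cone of rank one tensors has dimension $a+b-1$, and its dual has codimension $b-a+1$. So $H$ reaches $a+b-1$ once Lemma 4.3 is verified for $j\le b-a$.

In the split case the weights are $x_i+y_l$, with $\sum x_i=\sum y_l=0$. Remove the first $s_i$ weights of row $i$, where $s_1\ge\dots\ge s_a=0$ and

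$$s_i<b(1-i/a)\qquad(i<a). \tag{16}$$

We claim that the condition of Lemma 4.3 holds. Suppose no remaining weight is positive at $(x,y)$. Then $x_i\le-M_i$, where $M_i=\max_{l>s_i}y_l$, so $\sum M_i\le0$. Now $M_i$ is at least the average of $t\mapsto y_{\lceil bt\rceil}$ over $(1-i/a,\,1-(i-1)/a]$, and these averages sum to zero. So this step function equals $M_i$ on the $i$th interval. Strictness in (16) gives $M_i\ge M_{i+1}$, and the reverse inequality holds by definition. Hence $y=0$ and $x=0$, proving the claim.

Let $a\ge3$. In the split case, (16) allows any number of weights up to $b-2$ to be removed from the first two rows. In the quaternionic case the array has size $(a/2)\times(b/2)$, each weight has multiplicity four, and $a\ge4$. Removing at most $b-a$ basis vectors from the first row exhausts at most $(b-a)/4$ weights, which satisfies the analogue of (16). So $H$ reaches $a+b-1$.

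Put $\tau(x)=\sum_{i<l}|x_i-x_l|$. For every real form, $\tau_{\mathfrak h}=\tau(x)+\tau(y)$. Jensen's inequality gives $\tau_{\mathfrak g}\ge\max\{b^2\tau(x),a^2\tau(y)\}\ge(a^2/2)\tau_{\mathfrak h}$. So (14) holds with $q=\max(4,a)$, and Lemma 4.4 applies with $m=a+b-1$.

Finally let $a=2$. In the quaternionic case, the second factor commutes with a complex structure and the quotient by it is compact. So Step 1 and Lemma 2.1(ii) apply. In the split case with $b=3$, (16) allows $s_1=1$, so $H$ reaches $4\ge p/2$.

In the split case with $b\ge4$, apply Lemma 4.4 in case (b), with

$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}\otimes I,\quad N_1=SL(2)\otimes I,\quad N_2=I\otimes SL(b),\quad m=0,\quad q=4b-1.$$

If $h\in N_1$ has singular values $e^{\pm t}$, then $\beta(h^{-1})=4b^2t$ and the Haar density is $O(e^{2t})$. The integral in (10) converges because $b^2>4b-1$. □

## 5 The Equivariant Minimax Risk

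**Theorem 5.1** *Let $H\subset GL(p)$ be semialgebraic and $n\ge p$. Then $H$ has a type at $n$. If $H\subset P_{(p_1,p_2)}$, equality holds in (5). Moreover, $\Delta_n(H)=0$ if and only if some $S$ has a finite stabilizer in $H$.*

(Proof) We use induction on $p$, the case $p=1$ being trivial. By Lemma 2.1 we may take $H$ connected.

If $H$ is irreducible, Theorem 4.1 gives its type. The special linear and symplectic groups have infinite stabilizers at every $S$. So a finite stabilizer implies $\Delta_n(H)=0$.

Otherwise conjugate $H$ into $P_{(p_1,p_2)}$. By induction $H_1(B)$ and $H_2(B)$ have types, so the function in (5) takes finitely many values. Choose $B$ at which it equals its essential supremum and Lemma 3.2 holds. Let the two types there be $\mathbf a'$ and $\mathbf a''$.

Each of the three steps defining $\succeq$ can be performed in one diagonal block, keeping the other block and $\mathfrak n$ fixed. So $\mathfrak h\succeq\mathfrak p_{(\mathbf a',\mathbf a'')}$. Lemma 3.1 gives

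$$\Delta_n(H)\le\Gamma_{n+p_2}(\mathbf a')+\Gamma_{n-p_1}(\mathbf a'')=\Gamma_n(\mathbf a',\mathbf a'').$$

Thus $H$ has this type, and (5) is an equality.

If one $S$ has a finite stabilizer, then almost every $S$ does, since this is a maximal rank condition. The stabilizer of $D_i$ in $H_i(B)$ embeds in that of $S$. By Fubini's theorem and induction, both terms of (5) vanish almost everywhere.

The converse is Lemma 2.2. □

We now return to the model (1).

**Lemma 5.1** *For semialgebraic $H$, let $H_x=\{h\in H:hx=x\}$. Then*

$$\Delta_{n,k}(H)=\operatorname*{ess\,sup}_{x\in\mathbb R^{p\times k}}\Delta_n(H_x), \tag{17}$$

*and the infimum defining the left side is attained.*

(Proof) Since $X$ has a density and is independent of $S$, Lemma 2.3 gives an equivariant estimator whose excess risk is at most the right side.

Conversely, let $\delta$ be equivariant with maximum risk $v<\infty$. Fix $x$ at which $\dim\mathfrak h_x$ is minimal, as it is almost everywhere. Let $W$ be an independent standard Gaussian $p\times k$ matrix. Let $\eta_t$ be the kernel of the randomized estimator $\delta(S,t^2x+tW)$.

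For $\Sigma\le t^2I$, the matrix $t^2x+tW$ has the marginal law of $X$ under the prior $M\sim\mathrm N(t^2x,(t^2I-\Sigma)\otimes I_k)$. Hence $R(\eta_t,\Sigma)\le v$. Any limit point $\eta$ as $t\to\infty$ therefore has maximum risk at most $v$.

For fixed $W$, the estimator is equivariant under $H_{x+W/t}$, and $\mathfrak h_{x+W/t}\to\mathfrak h_x$. By uniform continuity of the action on $\mathcal K$ and dominated convergence in $W$, $\eta$ is fixed by $\exp\mathfrak h_x$. So $v\ge R_0+\Delta_n(H_x)$. □

Taking $H$ trivial shows that $R_0$ is also the minimax risk in (1).

Now let $H$ be any Lie subgroup with finitely many components. Let $\bar H$ be its real Zariski closure, and $N$ the connected group with Lie algebra $[\mathfrak h,\mathfrak h]$. By Chevalley's theorem, $[\bar{\mathfrak h},\bar{\mathfrak h}]=[\mathfrak h,\mathfrak h]$, and this is the Lie algebra of an algebraic group [4, Corollary 7.9]. So $N\subset H\subset\bar H$, with $N$ and $\bar H$ semialgebraic.

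The Lie algebra of $N_x$ contains $[\bar{\mathfrak h}_x,\bar{\mathfrak h}_x]$. Lemmas 2.1 and 5.1 therefore give

$$\Delta_{n,k}(N)=\Delta_{n,k}(H)=\Delta_{n,k}(\bar H).$$

By Theorem 5.1, the common value is one of the finitely many numbers $\Gamma_n(\mathbf a)$.

If $H$ satisfies (F), so does $N$, at almost every $(S,X)$. Then $\Delta_n(N_x)=0$ for almost every $x$. If $H$ does not satisfy (F), every $\bar H_x$ has infinite stabilizers at all $S$, so $\Delta_n(\bar H_x)>0$. This proves the main result.

**Theorem 5.2** *Consider the model (1) under the loss (2), with any $n\ge p$ and $k\ge0$. Let $H$ be a Lie subgroup of $GL(p)$ with finitely many components.*

(i) *An $H$-equivariant minimax estimator exists if and only if (F) holds.*

(ii) *The smallest maximum risk of an $H$-equivariant estimator is attained, and equals $R_0+\Gamma_n(\mathbf a)$ for some $\mathbf a$. It is obtained by applying (17) to $\bar H$, then (5) as an equality, until the identity components are one-dimensional in their action or are covered by Theorem 4.1.*

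## 6 Examples

Let $G_{m,k}\subset GL(m)$ be the group fixing $k$ vectors in general position. It is trivial for $k\ge m$. For $0<k<m$ it lies in $P_{(m-k,k)}$, with $H_1(B)=GL(m-k)$ and $H_2(B)$ trivial. So for all $k\ge0$,

$$\Delta_n(G_{m,k})=\gamma\big(n+k,(m-k)_+\big).$$

Next let $H$ be the group of all nonsingular block diagonal matrices for some partition of the variables. Place the largest block, of size $m$, last. If $m<p$, apply (5) to $H_x$ with $p_2=m$. For almost every $x$ and $B$, each block of columns of $B$ has full column rank, so $H_1(B)$ is trivial. The group $H_2(B)$ is $G_{m,p-m+k}$, with $n-p+m$ degrees of freedom. Hence we have the following.

**Corollary 6.1** *Let $H=GL(m_1)\times\dots\times GL(m_s)$ and $m=\max m_i$. For all $n\ge p$ and $k\ge0$,*

$$\Delta_{n,k}(H)=\gamma\big(n+k,\,(2m-p-k)_+\big).$$

*An equivariant minimax estimator exists if and only if $2m\le p+k+1$.*

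We close with some consequences and limitations.

- For $H=GL(p)$ the condition is $k\ge p-1$. When $k\le p-2$, no $GL(p)$-equivariant estimator is minimax, including those of [19] and [20].

- For $k=0$, the group $GL(m_1)\times GL(m_2)$ of canonical correlation analysis admits an equivariant minimax estimator exactly when $|m_1-m_2|\le1$.

- The groups $GL(a)\otimes GL(b)$ with $a,b\ge2$, the groups $O(a,b)$, and $GL(m,\mathbb C)\subset GL(2m)$ admit equivariant minimax estimators for all $n\ge p$ and all $k$.

- The assumption of finitely many components cannot be dropped. For $p\ge2$, $SL(p,\mathbb Z)$ satisfies (F). Averaging a fixed kernel over the finite invariant measure on $SL(p,\mathbb R)/SL(p,\mathbb Z)$ shows that $\Delta_{n,0}(SL(p,\mathbb Z))=\gamma(n,p)>0$.

- The estimators of Section 4 are given by formulas or integrals. For a general group, our construction also uses a fixed point theorem and measurable selection, and it does not give a closed form.
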